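# Equivalence of Learning Algorithms Beyond Convexity: Solutions and Stability of M-RLSR for Every Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$-power regularized least squares regression (M-RLSR) and its relation to kernel ridge regression (KRR) for all $m>0$. For $m>1$, Audiffren and Kadri obtained the solution from the unique root of a scalar equation. We extend their theorem to the nonconvex range $0<m<1$. If the Gram matrix has $r$ active eigenvalues with condition number $\chi$, the largest possible number of local minimizers is of exact order $\min(r,\chi^{1/4})$, and this many can be global. The problem can nevertheless be solved globally at a cost polylogarithmic in the accuracy. We also transfer stability from KRR to M-RLSR, and determine the worst-case uniform stability for every $m$, jointly in the sample size and the regularization parameter.

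## 1 Introduction

Two learning algorithms may choose their outputs on the same regularization path and still behave differently when the training set changes. Audiffren and Kadri [1] formalized this through the notions of weak and strong equivalence. Their case study is M-RLSR, a least squares regression penalized by the $m$-th power of the norm of a reproducing kernel Hilbert space (RKHS). Their main theorem states that, for $m>1$, the M-RLSR solution is the KRR solution whose parameter is the unique root of a scalar equation.

What remains of this theorem when $m<1$? These exponents matter. They are motivated by the learning rates of [3], and cross-validation selects them on three of the eight datasets in [1]. But the objective is then nonconvex, and a root need not give a solution. One has to know which roots do, how many there can be, and whether the best one can be found efficiently.

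A second question is whether the relation with KRR says anything about stability. The transfer result of [1] does not cover M-RLSR. Stability is proved there by a separate argument, and only for $m\ge2$.

Our contributions are as follows. **1)** We prove a transfer inequality that assumes no continuity of the equivalence map in the training set. It covers $m$-power regularization of any continuous convex loss for $m>1$ (Section 3). **2)** We extend the main theorem of [1] to all $m>0$. We characterize the minimizers, bound their number sharply, and give an algorithm with a global guarantee (Section 4.1). **3)** We prove matching upper and lower bounds on the uniform stability of M-RLSR. Weak equivalence with KRR holds exactly for $m>1$, whereas stability holds exactly for $m\ge1$ (Sections 4.2 and 4.3).

## 2 Notation and Background

Throughout, $\mathcal H$ is a real RKHS with kernel $k$, $Z=\{(x_i,y_i)\}_{i=1}^n$ is a training set, and $Z^i$ is $Z$ without its $i$-th point. Two training sets are *neighbors* if one is obtained from the other by removing a point. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $m$.

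A regularized learning algorithm is a map $(\lambda,Z)\mapsto\mathbf A(\lambda,Z)\in\mathcal H$, with $\lambda>0$. As in [1], $\mathbf A$ and $\mathbf B$ are *weakly equivalent* if
$$\mathbf A(\lambda,Z)=\mathbf B(\Phi(\lambda,Z),Z)\quad\text{for all }\lambda,Z,\tag{1}$$
where each $\Phi(\cdot,Z)$ is a bijection of $(0,\infty)$.

The closest work after [1] is the final version of [2]. For every $m>0$, it reduces M-RLSR to a minimization along the KRR path, assuming that the solution is unique. For $m<1$ this scalar problem is treated by local descent, with no count of its minima and no global guarantee. Scalar equations of the same type, called secular equations, are standard in convex regularized least squares [4]. The case $m=1$ is known from the group lasso; see [5] and the references there. For $m>2$, there is at most one local nonglobal minimizer even when the quadratic part is indefinite [6]. We are not aware of a corresponding count for $m<1$.

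Uniform stability of KRR is due to Bousquet and Elisseeff [7]. Wibisono, Rosasco and Poggio [8] treat penalties that are strongly convex on bounded sets, which gives the order $1/n$ for fixed $\lambda$ and $1<m\le2$. Stability for $m>1$ is also stated in [2] (see Remark B.2). These arguments use the strict convexity of the penalty and do not reach $m=1$.

## 3 Transfer of Stability Between Equivalent Algorithms

The transfer result of [1] assumes that $\Phi(\lambda,Z)-\Phi(\lambda,Z^i)$ is small. For M-RLSR, $\Phi$ is a function of the norm of the output, so this assumption is itself a stability property. We use instead two assumptions that do not involve any distance between training sets.

**Assumption 1.** For all $Z$ and $0<t\le t'$,
$$\|\mathbf B(t',Z)\|\le\|\mathbf B(t,Z)\|,\qquad \|\mathbf B(t,Z)-\mathbf B(t',Z)\|\le(1-t/t')\,\|\mathbf B(t,Z)\|.$$

**Assumption 2.** There are $0\le a_1<1$ and $a_2\ge0$ such that, whenever $\rho=\|\mathbf A(\lambda,Z)\|\ge\rho'=\|\mathbf A(\lambda,Z')\|>0$,
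$$(\rho'/\rho)^{a_2}\le\Phi(\lambda,Z')/\Phi(\lambda,Z)\le(\rho/\rho')^{a_1}.$$

The first assumption is a classical property of resolvents of monotone operators.

**Lemma 3.1.** *If $L_Z$ is convex and continuous, then $\mathbf B(t,Z)=\arg\min_f\{L_Z(f)+t\|f\|^2\}$ satisfies Assumption 1.*

*Proof:* Let $t<t'$, let $g,g'$ be the two solutions, and put $\delta=g-g'$. Monotonicity of $\partial L_Z$ gives $\langle t'g'-tg,\delta\rangle\ge0$. This can be written in two ways:
$$t'\|\delta\|^2\le(t'-t)\langle g,\delta\rangle,\qquad t\|\delta\|^2\le(t'-t)\langle g',\delta\rangle .$$
The first gives the bound on $\|\delta\|$. The second gives $\langle g',\delta\rangle\ge0$, hence $\|g'\|\le\|g\|$. $\square$

**Proposition 3.2.** *Suppose that (1) and Assumptions 1 and 2 hold. Let $Z,Z'$ be any training sets with $\|\mathbf A(\lambda,Z)\|\ge\|\mathbf A(\lambda,Z')\|$, and let $t=\Phi(\lambda,Z)$. Then*
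$$\|\mathbf A(\lambda,Z)-\mathbf A(\lambda,Z')\|\le\max\Big(\frac1{1-a_1},\,1+a_2\Big)\,\|\mathbf B(t,Z)-\mathbf B(t,Z')\|.$$

*Proof:* Write $f=\mathbf A(\lambda,Z)$ and $f'=\mathbf A(\lambda,Z')$, with norms $\rho\ge\rho'$. Let $t'=\Phi(\lambda,Z')$ and $g=\mathbf B(t,Z')$. By Assumption 1, a path that vanishes at one point vanishes everywhere. So if $f'=0$, then $g=0$ and the claim holds. Assume $\rho'>0$. We will use
$$s(1-s^\gamma)\le\gamma s\log(1/s)\le\gamma(1-s)\qquad(0<s\le1,\ \gamma\ge0).$$

Suppose that $t'\le t$, and put $s=\rho'/\rho$. Then $\|g\|\le\rho'$, and
$$\|g-f'\|\le(1-t'/t)\rho'\le\rho s(1-s^{a_2})\le a_2(\rho-\rho')\le a_2\|f-g\|.$$

Suppose that $t'>t$. Put $u=t/t'$, $s=\|g\|/\rho$ and $\gamma=a_1/(1-a_1)$. Assumption 1 gives $\rho'\ge u\|g\|$. Assumption 2 then gives $u\ge(\rho'/\rho)^{a_1}\ge(us)^{a_1}$, that is, $u\ge s^\gamma$. In particular $s<1$, and
$$\|g-f'\|\le(1-u)\|g\|\le\rho s(1-s^\gamma)\le\gamma(\rho-\|g\|)\le\gamma\|f-g\|.$$
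In both cases the triangle inequality concludes the proof. $\square$

**Example.** Let $\mathbf B$ be as in Lemma 3.1, and let $\mathbf A(\lambda,Z)$ minimize $L_Z(f)+\lambda\|f\|^m$ with $m>1$. Comparing optimality conditions gives (1) with $\Phi=\frac{\lambda m}2\|\mathbf A(\lambda,Z)\|^{m-2}$. (If the output is $0$, the whole path is $0$ and any value of $\Phi$ will do.) Assumption 2 holds with $a_1=(2-m)_+$ and $a_2=(m-2)_+$. The constant in Proposition 3.2 is therefore $\max\big(\frac1{m-1},m-1\big)$, whatever the loss.

## 4 Case Study: M-RLSR

**Notation.** From now on, $L_Z(f)=\frac1n\sum_i(y_i-f(x_i))^2$, and M-RLSR minimizes
$$J(f)=L_Z(f)+\lambda\|f\|^m .$$
Let $K$ be the Gram matrix, $Y$ the output vector, and $E_0=\|Y\|^2/n=J(0)$. The KRR solution with parameter $t>0$ is
$$f_t=f_{Z,t}=\sum_i\alpha_ik(\cdot,x_i),\qquad \alpha=(K+ntI)^{-1}Y.$$
We set $f_\infty=0$.

A positive eigenvalue of $K/n$ is *active* if its eigenspace is not orthogonal to $Y$. Let $d_1<\dots<d_r$ be the distinct active eigenvalues, and $\chi=d_r/d_1$. Let $nb_j$ be the squared norm of the projection of $Y$ on the $j$-th eigenspace, and $w_j=b_jd_j$. Then $\sum_jb_j\le E_0$. Put
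$$S(t)=\sum_j\frac{w_j}{d_j+t},\qquad N(t)=\sum_j\frac{w_j}{(d_j+t)^2}.$$
Diagonalizing $K$ gives
$$\|f_t\|^2=N(t),\qquad L_Z(f_t)+t\|f_t\|^2=E_0-S(t),\qquad\|\nabla L_Z(0)\|^2=4\sum_jw_j.\tag{2}$$
If $r=0$, then $0$ is the only minimizer of $J$ and every $f_t$ is $0$. If $r\ge1$, then $N$ is strictly decreasing, so the $f_t$ are distinct.

### 4.1 M-RLSR Algorithm

With $t=\lambda mC/2$, the equation $F(C)=0$ of [1, Theorem 1] reads
$$t=\frac{\lambda m}2N(t)^{m/2-1},\qquad t>0.\tag{3}$$
For $0<m<1$ we define
$$q=\frac m{2-m}\in(0,1),\qquad c=\frac1q\Big(\frac{\lambda m}2\Big)^{1+q},\qquad G(t)=ct^{-q}-S(t),\qquad G(\infty)=0.$$
The following theorem is our main result. Its first assertion is known [1, 5] and is included for completeness.

**Theorem 1.** *Let $\lambda>0$ and $r\ge1$. For $m\ge1$, $J$ has a unique minimizer. It is $0$ if $m=1$ and $\lambda\ge\|\nabla L_Z(0)\|$. Otherwise it is $f_t$, where $t$ is the unique root of (3).*

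*For $0<m<1$, the following hold.*

1. **Solutions.** *The global minimizers of $J$ are exactly the $f_t$ such that $t$ minimizes $G$ on $(0,\infty]$. The local minimizers are $0$ and the $f_t$ such that $t\in(0,\infty)$ is a local minimizer of $G$. The roots of (3) are the critical points of $G$.*

2. **Counting.** *There is a constant $C_m$ such that (3) has at most $\min(2r,C_m\chi^{1/4})$ roots, and $J$ has at most $\min(r,C_m\chi^{1/4})$ nonzero local minimizers.*

3. **Sharpness.** *For any $0<t_1<\dots<t_r$, there is a training set of size $r$, for the linear kernel on $\mathbb R^r$, such that (3) has exactly $2r$ roots and the global minimizers of $J$ are exactly $0,f_{t_1},\dots,f_{t_r}$. If the $t_k$ are close enough to $1$, this training set satisfies*
$$\chi\le\frac{r^4}{q(1-q)}.$$

4. **Computation.** *For $0<\varepsilon<1/2$, Algorithm 1 returns $\hat f$ with $J(\hat f)\le\min J+\varepsilon E_0$. Its steps 2–4 use $O(1)$ real powers and*
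$$O\big(m^{-1}\big(r\log^2(1/\varepsilon)+\log^5(1/\varepsilon)\big)\big)$$
*exact arithmetic operations and comparisons, whatever the values of $\lambda$ and $\chi$.*

*Proof:* See Appendix A. $\square$

> **Algorithm 1. Global M-RLSR for $0<m<1$**
>
> **Input:** $Z$, $\lambda$, $m$, $\varepsilon$. Set $\eta=\varepsilon/7$ and $p=\lceil\log_2(1/\eta)\rceil$.
>
> 1. **Diagonalization:** compute the $d_j$ and $w_j$.
> 2. **Grid:** set $s_l=(3/2)^l(c/E_0)^{1/q}$ for $0\le l\le\ell$, where $\ell$ is the first integer with $(3/2)^{-q\ell}\le\eta$.
> 3. **Expansion:** for each $l<\ell$, compute the Taylor polynomial $P_l$ of degree $p$ at $0$ of $x\mapsto G(s_l(1+x))$.
> 4. **Root-finding:** for each nonconstant $P_l$, locate the zeros of $P_l'$ in $[0,\frac12]$ to within $\eta$ by Sturm bisection. For every $l$, each point $x$ so found and each endpoint of $[0,\frac12]$ gives a candidate $t=s_l(1+x)$ with score $P_l(x)$. Add the candidate $t=\infty$ with score $0$.
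> 5. **Solution:** return $\hat f=f_{\hat t}$, where $\hat t$ has the lowest score.

By parts 2 and 3, over all problems with at most $r$ active eigenvalues and condition number at most $\chi$, the largest number of local minimizers is $\asymp\min(r,\chi^{1/4})$. The same is true of global minimizers. Thus the uniqueness assumed in [2] can fail as badly as the bound allows: $n$ data points can have $n+1$ solutions.

### 4.2 Equivalence Between M-RLSR and KRR

**Proposition 4.1.** *M-RLSR is weakly equivalent to KRR for every kernel if and only if $m>1$. Moreover, if $m<1$, $r\ge1$ and $d_r/(1-m)<t<\infty$, then there is no $\lambda$ for which $f_t$ is a local minimizer of $J$.*

*Proof:* The case $m>1$ is in [1]; see also Appendix A.1. Let $m\le1$ and $r\ge1$. For large $\lambda$, Theorem 1 shows that $0$ is the only solution. (For $m<1$, $t^qS(t)$ is bounded, so $G>0$ on $(0,\infty)$ when $c$ is large.) Since $0$ is not a KRR solution, (1) fails.

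For the last claim, identity (7) below shows that $t^{1+q}G'(t)$ is strictly decreasing for $t>d_r/(1-m)$. Hence $G$ has no local minimum there. $\square$

### 4.3 Stability of M-RLSR

We use the usual boundedness assumption. Other bounds reduce to it by rescaling.

**Assumption 3.** All outputs satisfy $|y|\le1$, and $k(x,x)\le1$ for all $x$.

Let $\beta_n(m,\lambda)$ be the supremum of $|(y-f(x))^2-(y-f'(x))^2|$, where $f$ and $f'$ are M-RLSR solutions for $Z$ and $Z^i$. The supremum runs over all kernels, training sets of size $n$, indices $i$ and test points $(x,y)$ allowed by Assumption 3.

**Theorem 2.** *For all $n\ge2$ and $0<\lambda\le1$,*
$$\beta_n(m,\lambda)\asymp\begin{cases}
\lambda^{-2/m}, & 0<m<1,\\[4pt]
\min\Big(\lambda^{-2/m},\ \dfrac{\lambda^{-4/m}}n\Big), & 1\le m\le2,\\[8pt]
\min\Big(\lambda^{-2/m},\ \dfrac{\lambda^{-4/m}}n+(n\lambda)^{-\frac1{m-1}}+(n\lambda)^{-\frac2{m-2}}\Big), & m>2.
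\end{cases}$$
*The lower bounds hold for the linear kernel in dimension at most two, on training sets whose solutions are unique.*

*Proof:* See Appendix B. $\square$

For $m<1$, no rule for breaking ties can therefore make M-RLSR uniformly stable. For $m=1$, the rate is $1/n$, although the penalty is not strictly convex and weak equivalence fails.

For $m\ge1$ and $\lambda_n\le1$, we have $\beta_n(m,\lambda_n)\to0$ if and only if $n\lambda_n^{\max(1,4/m)}\to\infty$. In comparison, the bound of [1] for $m\ge2$ has order $(n\lambda^2)^{-1/(m-1)}$. It requires $n\lambda_n^2\to\infty$, which is strictly more restrictive when $m>2$.

## 5 Conclusion

The semi-analytic solution of M-RLSR extends to every positive exponent. Below $m=1$ the unique root is replaced by as many as $2r$ roots. A global solution can still be computed efficiently, but uniform stability is lost. For $m\ge1$, comparison with KRR yields stability with the optimal dependence on $n$ and $\lambda$.

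Our lower bounds concern worst-case data. We have not determined the typical number of minimizers for random samples, or whether stability on average holds for $m<1$.

## Appendix A. Proof of Theorem 1

For $f\neq0$, put $\theta(f)=\frac{\lambda m}2\|f\|^{m-2}$. Then $\nabla J(f)=\nabla L_Z(f)+2\theta(f)f$. Hence $f\ne0$ is stationary if and only if $f=f_{\theta(f)}$, that is, $f=f_t$ for a root $t$ of (3).

### A.1 The convex case

Let $m\ge1$. Equation (3) is equivalent to
$$\lambda=\frac2m\,\big(t^2N(t)\big)^{1/2}N(t)^{(1-m)/2}.$$
The function $t^2N(t)$ increases strictly from $0$ to $\sum_jw_j$, and $N$ decreases from a finite value to $0$. So the right side is an increasing bijection from $(0,\infty)$ onto $(0,\infty)$ if $m>1$, and onto $(0,\|\nabla L_Z(0)\|)$ if $m=1$.

Since $J$ is convex, its nonzero minimizers are its nonzero stationary points. Finally, $0\in\partial J(0)$ if and only if $m=1$ and $\lambda\ge\|\nabla L_Z(0)\|$. This proves the first assertion.

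In the rest of this appendix, $0<m<1$.

### A.2 Solutions

We use a half-quadratic representation of the penalty, as in [9]. Let
$$Q(f,t)=L_Z(f)+t\|f\|^2+ct^{-q}.$$
For $f\ne0$, differentiation shows that $Q(f,\cdot)$ is minimized at $t=\theta(f)$, with value $J(f)$. By (2), $Q(\cdot,t)$ is minimized only at $f_t$, with value $E_0+G(t)$. Therefore
$$J(f_t)\le E_0+G(t),\qquad E_0+G(\theta(f))\le J(f),\tag{4}$$
and the second inequality is an equality exactly when $f=f_{\theta(f)}$. With $\theta(0)=\infty$, these statements also hold for $t=\infty$ and $f=0$.

The function $G$ is continuous on $(0,\infty]$ and tends to $+\infty$ at $0$, so it has a minimum. By (4), $\min J=E_0+\min G$, and the global minimizers correspond as stated. Next,
$$G'(t)=N(t)-cq\,t^{-1-q},\tag{5}$$
and since $1+q=2/(2-m)$, this vanishes exactly at the roots of (3). At a root, $\theta(f_t)=t$ and $J(f_t)=E_0+G(t)$.

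If $t$ is a local minimizer of $G$, then for $f$ near $f_t$,
$$J(f)\ge E_0+G(\theta(f))\ge E_0+G(t)=J(f_t).$$
Conversely, a nonzero local minimizer of $J$ is some $f_t$ with $t$ a root. For $s$ near $t$,
$$E_0+G(s)\ge J(f_s)\ge J(f_t)=E_0+G(t).$$
Finally, $0$ is a local minimizer because $J(f)-J(0)\ge\lambda\|f\|^m-\|\nabla L_Z(0)\|\,\|f\|$. This proves part 1.

### A.3 Counting

Let $d\nu(s)=\frac{\sin\pi q}\pi s^{-q}\,ds$ on $(0,\infty)$. The beta integral and its derivative give
$$t^{-q}=\int\frac{d\nu(s)}{s+t},\qquad q\,t^{-1-q}=\int\frac{d\nu(s)}{(s+t)^2}.\tag{6}$$

The bound in $r$ rests on a classical variation-diminishing property [10].

**Lemma A.1.** *If $t_0,\dots,t_{2r}>0$ are distinct and the real numbers $\xi_k$ are not all zero, then $\varphi(s)=\sum_k\xi_k(s+t_k)^{-2}$ has at most $2r$ zeros in $(0,\infty)$, counted with multiplicity.*

*Proof:* We have $\varphi(s)=\int_0^\infty e^{-sx}u(x)\,dx$ with $u(x)=x\sum_k\xi_ke^{-t_kx}$. A nontrivial exponential sum with $2r+1$ terms has at most $2r$ real zeros. So $u$ changes sign in $(0,\infty)$ at points $x_1,\dots,x_p$, with $p\le2r$.

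By Rolle's theorem, each operator $\frac d{ds}+x_i=e^{-x_is}\frac d{ds}e^{x_is}$ lowers the number of zeros by at most one. Applying all of them to $\varphi$ gives
$$\int_0^\infty e^{-sx}u(x)\prod_i(x_i-x)\,dx.$$
This function has no zero, because its integrand has constant sign. $\square$

Suppose that (3) has $2r+1$ distinct roots $t_k$. By (5) and (6), every $\varphi$ as in the lemma satisfies
$$\sum_jw_j\varphi(d_j)=c\int\varphi\,d\nu .$$
Choose $\xi\neq0$ solving the $2r$ linear equations $\varphi(d_j)=\varphi'(d_j)=0$. By the lemma, each $d_j$ is a zero of multiplicity exactly two and there are no other positive zeros. So $\varphi$ does not change sign. The left side is then zero and the right side is not, a contradiction.

Hence there are at most $2r$ roots. Between two local minimizers of $G$ lies another critical point, so $G$ has at most $r$ local minimizers.

For the bound in $\chi$ we use Jensen's formula, which serves in a similar way in [11] to count critical points of mixtures.

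**Lemma A.2.** *Let $\sigma,\delta>0$, and let*
$$h(t)=\sum_jv_j\frac{\sigma e_j-t}{(e_j+t)^3}$$
*be a nonempty finite sum with $v_j>0$ and $e_j\ge\delta$. Then $h$ has at most $C(\sigma)\sqrt{T/\delta}$ zeros in $(0,T]$, where*
$$C(\sigma)=\sqrt{\max(1,2/\sigma)}\;\log\big(2^{18}(1+1/\sigma)\big).$$

*Proof:* Rescaling $t$, $T$, $\delta$ and the $e_j$ by a common factor, we may assume $\delta=\max(1,2/\sigma)$. Then $e_j\ge1$ and $\sigma e_j\ge2$, so every positive zero of $h$ is at least $2$. With $W=\sum_jv_j/e_j^2$,
$$h(1)\ge\sum_jv_j\frac{\sigma e_j/2}{(2e_j)^3}=\frac{\sigma W}{16}.$$

Let $\operatorname{Re}z\ge\frac12$ and $D=|z\pm i\sqrt{e_j}|$. Since $D\ge\frac12$ and $|z|\ge\frac12$, we have $\sqrt{e_j}\le D+|z|\le4|z|D$. Multiplying the bounds for the two signs gives
$$|e_j+z^2|\ge e_j/(4|z|)^2.$$
Also, $|\sigma e_j-z^2|\le4(1+\sigma)e_j|z|^2$. Hence $z^{-8}h(z^2)$ is holomorphic on $\operatorname{Re}z>\frac12$, and is bounded there by $2^{14}(1+\sigma)W$.

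The map $z\mapsto1-1/z$ sends this half-plane conformally onto the unit disk, and sends $1$ to $0$. Jensen's inequality therefore gives, for the positive zeros $\tau_k$ of $h$,
$$\prod_k\big(1-\tau_k^{-1/2}\big)\ge\frac{\sigma W/16}{2^{14}(1+\sigma)W}.$$
It follows that $\sum_k\tau_k^{-1/2}\le\log(2^{18}(1+1/\sigma))$. Each zero in $(0,T]$ contributes at least $T^{-1/2}$ to this sum. $\square$

Now let $\sigma=\frac{1+q}{1-q}=\frac1{1-m}$. By (5),
$$\frac d{dt}\big(t^{1+q}G'(t)\big)=(1-q)\,t^q\,h(t),\qquad h(t)=\sum_jw_j\frac{\sigma d_j-t}{(d_j+t)^3}.\tag{7}$$
Take $T=\sqrt{d_1d_r}$. By Lemma A.2 with $\delta=d_1$, $h$ has at most $C(\sigma)\chi^{1/4}$ zeros in $(0,T]$. With $e_j=1/d_j$, we also have
$$h(1/s)=-\sigma s^2\sum_jw_je_j^2\,\frac{\sigma^{-1}e_j-s}{(e_j+s)^3}.$$
Apply the lemma to this sum, with $\delta=1/d_r$, on $(0,1/T]$. It shows that $h$ has at most $C(1/\sigma)\chi^{1/4}$ zeros in $[T,\infty)$. By Rolle's theorem, part 2 holds with $C_m=1+C(\sigma)+C(1/\sigma)$.

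### A.4 Sharpness

We choose the training set so that $S$ is a multipoint Padé approximant of $ct^{-q}$. The construction of these approximants by quadrature is classical [13]. So is the link with Jacobi polynomials when all the nodes coincide; see for instance [14].

Let $\omega(s)=\prod_{k=1}^r(s+t_k)$ and $d\mu=\omega^{-2}\,d\nu$. The moments of $\mu$ of orders $0,\dots,2r-1$ are finite. Hence there is a unique monic polynomial $\pi_r$ of degree $r$ that is orthogonal, for $\mu$, to all polynomials of lower degree. By the Gauss quadrature theorem [12, Chapter III], whose proof uses only these moments, $\pi_r$ has $r$ simple zeros $d_j>0$, and there are weights $\gamma_j>0$ such that
$$\int U\,d\mu=\sum_j\gamma_jU(d_j)\quad\text{for every polynomial }U\text{ of degree at most }2r-1.$$

Put $w_j=c\,\gamma_j\,\omega(d_j)^2$. These $d_j$ and $w_j$ are the spectral data of the training set
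$$x_j=\sqrt{rd_j}\;\mathbf e_j\in\mathbb R^r,\qquad y_j=\sqrt{rw_j/d_j}\qquad(1\le j\le r),$$
where $(\mathbf e_j)$ is the canonical basis. For $t>0$, apply the quadrature rule to
$$U(s)=\frac1{s+t}\Big(\omega(s)^2-\frac{\omega(-t)^2}{\pi_r(-t)^2}\,\pi_r(s)^2\Big),$$
which is a polynomial of degree at most $2r-1$. Using (6), we obtain
$$G(t)=c\,\frac{\omega(-t)^2}{\pi_r(-t)^2}\int\frac{\pi_r(s)^2}{s+t}\,d\mu(s).$$

Thus $G\ge0$, with equality exactly at $t_1,\dots,t_r$ and $\infty$. Part 1 gives the stated global minimizers. Each of the $r$ intervals between these zeros contains a further critical point. So there are at least $2r$ roots, and by part 2 exactly $2r$.

It remains to bound $\chi$. The construction also makes sense when the $t_k$ coincide. The moments of $\mu$, and hence the $d_j$, depend continuously on the $t_k$. It is therefore enough to prove the strict inequality for $t_1=\dots=t_r=1$.

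Substitute $x=(1-s)/(1+s)$. Then $P(x)=\pi_r(s)/(1+s)^r$ is a nonzero polynomial in $x$ of degree at most $r$. As $U$ ranges over the polynomials in $s$ of degree less than $r$, $U(s)/(1+s)^{r-1}$ ranges over the polynomials in $x$ of degree less than $r$. Moreover,
$$s^{-q}(1+s)^{-1}\,|ds|=(1-x)^{-q}(1+x)^{q-1}\,|dx|.$$
So $P$ is a multiple of the Jacobi polynomial $P_r^{(-q,\,q-1)}$, and it satisfies [12, Section 4.2]
$$(1-x^2)P''+(2q-1-x)P'+r^2P=0.$$

Let $\zeta_j=(1-d_j)/(1+d_j)$ be its zeros. Evaluating the equation at $x=-1$ and at $x=1$ gives
$$\sum_j\frac1{1+\zeta_j}=\frac{r^2}{2q},\qquad\sum_j\frac1{1-\zeta_j}=\frac{r^2}{2(1-q)}.$$
Equivalently, $\sum_j(1+d_j)=r^2/q$ and $\sum_j(1+1/d_j)=r^2/(1-q)$. Hence $d_r/d_1<r^4/(q(1-q))$, which proves part 3.

### A.5 Computation

We have $0\le S\le E_0$ and $cs_l^{-q}=(3/2)^{-ql}E_0$. For $t<s_0$, this gives $G(t)>0=G(\infty)$. For $t>s_\ell$, it gives
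$$G(t)\ge-S(s_\ell)\ge G(s_\ell)-\eta E_0.$$
So restricting $t$ to $[s_0,s_\ell]\cup\{\infty\}$ raises the minimum by at most $\eta E_0$.

For $s=s_l$, the coefficient of $x^k$ in $G(s(1+x))$ is
$$cs^{-q}\binom{-q}k-\sum_j\frac{w_j}{d_j+s}\Big(\frac{-s}{d_j+s}\Big)^k.$$
The two terms of this difference have the same sign, and each has modulus at most $E_0$. So the coefficient has modulus at most $E_0$. On $[0,\frac12]$, the truncation error is then at most $2^{-p}E_0\le\eta E_0$, and $|P_l'|\le4E_0$.

The lowest score is therefore at most $\min G+(1+1+4)\eta E_0$, and $G(\hat t)\le\min G+7\eta E_0$. By (4), $J(\hat f)\le\min J+\varepsilon E_0$.

There are $\ell=O(p/m)$ intervals, and each $P_l$ costs $O(rp)$ operations. A Sturm sequence for the square-free part of $P_l'$ can be built in $O(p^2)$ operations and evaluated in $O(p^2)$ operations. Bisection has $O(p)$ levels, with at most $p$ intervals kept at each level. The total is $O\big(\frac pm(rp+p^4)\big)$, which proves part 4. $\square$

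## Appendix B. Stability Analysis of M-RLSR

We prove Theorem 2. Let $R=\lambda^{-1/m}\ge1$. Every solution satisfies $\lambda\|f\|^m\le J(0)\le1$, so $\|f\|\le R$. Define
$$\Psi(\rho)=(1+\rho)\min\Big(\rho,\ \frac{1+\rho}{n\lambda\rho^{m-2}}\Big).$$
For $m\ge1$ we will show that
$$\beta_n(m,\lambda)\asymp\sup_{0<\rho\le R}\Psi(\rho).\tag{8}$$

### B.1 Upper bounds

Let $f,f'$ be solutions for neighbors $Z,Z'$, the larger of which has size $n$. Label them so that $\rho=\|f\|\ge\rho'=\|f'\|$. We may assume $\rho>0$. At any test point, the losses differ by at most
$$2(1+\rho)\|f-f'\|\le4\rho(1+\rho)\le8R^2.\tag{9}$$
This is the upper bound for $m<1$.

Let $m\ge1$, $t=\theta(f)$ and $g=f_{Z',t}$. The gradient at $f$ of the loss of one example has norm at most $2(1+\rho)$. Hence $\|\nabla L_Z(f)-\nabla L_{Z'}(f)\|\le4(1+\rho)/n$. Since $f=f_{Z,t}$ and the KRR objective is $2t$-strongly convex, we get the usual KRR estimate
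$$\|f-g\|\le\frac{2(1+\rho)}{nt}.\tag{10}$$

For $m>1$, Proposition 3.2 gives $\|f-f'\|\lesssim\|f-g\|$. With (9) and (10), the loss difference is $\lesssim\Psi(\rho)$.

For $m=1$, the constant of Proposition 3.2 is infinite, because the penalty has no curvature in the radial direction. The next lemma shows that the square loss supplies this curvature.

**Lemma B.1.** *If $m=1$, then $\|f-f'\|\le\dfrac4{\lambda\rho}\|f-g\|$.*

*Proof:* Recall that $\lambda\rho\le1$. If $Z'$ has no active eigenvalue, then $g=f'=0$ and the claim holds. Otherwise, using the spectral data of $Z'$, define
$$V(\tau)=\sum_j\frac{b_jd_j}{(1+d_j\tau)^2},\qquad\tau\ge0.$$
Then $V(\tau)=\|f_{Z',1/\tau}\|^2/\tau^2$ for $\tau>0$, and $V(0)=\|\nabla L_{Z'}(0)\|^2/4$. By the Cauchy–Schwarz inequality and $\sum_jb_j\le1$,
$$V(\tau)^2\le\sum_j\frac{b_jd_j^2}{(1+d_j\tau)^3}\;\sum_j\frac{b_j}{1+d_j\tau}\le-\tfrac12V'(\tau).$$
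Hence $(1/V)'\ge2$.

Put $\tau=1/t=2\rho/\lambda$, $\tau'=2\rho'/\lambda$ and $s=\|g\|/\rho>0$. Then $V(\tau)=\lambda^2s^2/4$. The optimality condition for $f'$ gives $V(\tau')\le\lambda^2/4$, with equality if $f'\ne0$. Integrating $(1/V)'\ge2$ from $\tau'$ to $\tau$ gives
$$0\le\rho-\rho'\le\frac{s^{-2}-1}\lambda .$$
In particular $s\le1$, and $\|f-g\|\ge(1-s)\rho$.

By Lemma 3.1, $\|g-f'\|\le(1-\rho'/\rho)\|g\|=s(\rho-\rho')$. This also holds, trivially, when $f'=0$. If $s<\frac12$, then $\|g-f'\|\le s\rho\le\|f-g\|$. If $s\ge\frac12$, then
$$\|g-f'\|\le\frac{1-s^2}{\lambda s}\le\frac{3(1-s)}\lambda\le\frac3{\lambda\rho}\|f-g\|.$$
The triangle inequality concludes the proof. $\square$

For $m=1$ we have $t=\lambda/(2\rho)$, so (10) and the lemma give $\|f-f'\|\le16(1+\rho)/(n\lambda^2)$. By (9),
$$\beta_n(1,\lambda)\le\min(8R^2,\,128R^4/n)\lesssim\Psi(R).$$
This completes the upper bound in (8).

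### B.2 Lower bound for $m\ge1$

Take the linear kernel on the unit disk of $\mathbb R^2$. Fix $0<\rho\le R/4$, and set
$$t=\frac{\lambda m}2\rho^{m-2},\qquad y_0=\frac\rho R+Rt\rho=\frac\rho R+\frac m2\Big(\frac\rho R\Big)^{m-1}\in\big(0,\tfrac34\big].$$
Let $Z'$ consist of $n-1$ copies of $(\mathbf e_1/R,\,y_0)$. The point $f'=\rho\,\mathbf e_1$ is stationary, so it is the solution for $Z'$.

Let $Z$ be $Z'$ together with $(v,-1)$, where $v=(\mathbf e_1+\mathbf e_2)/\sqrt2$, and let $f=(u_1,u_2)$ be its solution. If $f\ne0$, stationarity reads
$$\theta(f)u_2+\frac{1+\langle f,v\rangle}{\sqrt2\,n}=0,\qquad
\theta(f)u_1+\frac{1+\langle f,v\rangle}{\sqrt2\,n}+\frac{n-1}{nR}\Big(\frac{u_1}R-y_0\Big)=0.\tag{11}$$

If $\|f-f'\|\le\rho/2$, then $\theta(f)\asymp t$ and $\langle f,v\rangle\ge\rho/5$. The first equation then gives $|u_2|\gtrsim(1+\rho)/(nt)$. So in all cases
$$\|f-f'\|\gtrsim\min\Big(\rho,\ \frac{1+\rho}{nt}\Big).$$

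If $\rho>5$ and $\|f+f'\|\le\rho/2$, then $u_1<0$ and $\langle f,v\rangle<-1$. All three terms of the second equation are then negative, which is impossible. So in all cases
$$2+\|f+f'\|\gtrsim1+\rho.$$

Choose a unit vector $x$ such that $|\langle f\pm f',x\rangle|\ge\|f\pm f'\|/\sqrt2$ for both signs. A bisector of the smaller angle between the two lines will do. Choose $y=\pm1$ with sign opposite to that of $\langle f+f',x\rangle$. The losses at $(x,y)$ then differ by
$$|\langle f-f',x\rangle|\,\big(2+|\langle f+f',x\rangle|\big)\gtrsim\Psi(\rho).$$
Since $\Psi(\rho/4)\asymp\Psi(\rho)$, this proves (8).

**Remark B.2.** For $1<m<2$, the bound displayed in [2, Theorem 2] has order $n^{-1/(m-1)}=o(1/n)$ at fixed $\lambda$. The example above shows that this order cannot hold. Keeping the factor $1/n$ in the objective of $Z'$ does not change this: its solution remains a multiple of $\mathbf e_1$, while $|u_2|$ has order $1/n$, and the test point $(\mathbf e_2,1)$ detects the difference.

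### B.3 Evaluation of the supremum

Since $\lambda R^{m-2}=R^{-2}$ and $R\ge1$, we have $\Psi(R)\asymp\min(R^2,R^4/n)$. For $1\le m\le2$, $\Psi$ is increasing, and (8) gives the claim.

For $m>2$, let $\rho_0$ be the unique positive solution of $n\lambda\rho_0^{m-1}=1+\rho_0$. Below $\rho_0$, $\Psi(\rho)=\rho(1+\rho)$ is increasing. Above $\rho_0$, $\log\Psi$ is a convex function of $\log\rho$. Hence
$$\sup_{0<\rho\le R}\Psi(\rho)=\max\big(\Psi(R),\,\Psi(\min(\rho_0,R))\big)\asymp\min\Big(R^2,\ \frac{R^4}n+\rho_0(1+\rho_0)\Big).$$
If $n\lambda\ge2$, then $\rho_0\le1$ and $\rho_0\asymp(n\lambda)^{-1/(m-1)}$. If $n\lambda\le2$, then $\rho_0\ge1$ and $\rho_0\asymp(n\lambda)^{-1/(m-2)}$. In both cases
$$\rho_0(1+\rho_0)\asymp(n\lambda)^{-\frac1{m-1}}+(n\lambda)^{-\frac2{m-2}},$$
which gives the claim.

### B.4 Lower bound for $m<1$

Take the linear kernel on $[-1,1]$, with all inputs equal to $1/R$ and mean output $\bar y\in[0,1]$. For $f(x)=Rux$,
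$$J(f)-J(0)=u^2-2\bar yu+|u|^m .$$
Let $y_*=\frac12\min_{u>0}(u+u^{m-1})$. Then $0<y_*<1$, because $u+u^{m-1}$ equals $2$ and has positive derivative at $u=1$.

If $\bar y<y_*$, the only minimizer is $0$. If $\bar y>y_*$, the minimum is negative, so any minimizer has $u>0$ and $u^{m-1}<2$, that is, $u>2^{-1/(1-m)}$. This minimizer is unique by part 2 of Theorem 1 with $r=1$.

Choose $y_0\in[0,y_*)$ so close to $y_*$ that $((n-1)y_0+1)/n>y_*$. Give $n-1$ points the output $y_0$, and the last point the output $1$. Removing the last point changes the solution from a slope greater than $2^{-1/(1-m)}R$ to $0$. At the test point $(1,0)$, the loss changes by at least $2^{-2/(1-m)}R^2$. This completes the proof of Theorem 2. $\square$
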